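\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}

\title{A Short Proof of the Exact Recovery Threshold\\ in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the symmetric stochastic block model, $n$ vertices are split into two hidden halves, and edges appear with probability $\alpha\log(n)/n$ inside a half and $\beta\log(n)/n$ between the halves. Abbe, Bandeira and Hall proved that the halves can be recovered exactly when $\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}>1$, even in polynomial time, and cannot be recovered when this quantity is below $1$. We give a short, self-contained proof of this theorem. The converse rests on vertices that have equally many neighbours in the two halves. It uses one binomial point probability and the Cauchy--Schwarz inequality, and needs no tail estimate, decoupling or second moment. Above the threshold, the error of maximum likelihood is bounded by a geometric series. We also show that the semidefinite relaxation reaches the threshold, replacing the random matrix theorems of earlier proofs by a brief count of walks taken two steps at a time.
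\end{abstract}

\section{Introduction}

Community detection asks for the hidden groups of a network when only its edges are seen. The stochastic block model (SBM) is the standard setting in which to ask when this can be done at all, and when it can be done quickly.

We consider the model $\mathcal G(n,p,q)$ with two equal communities. Let $n=2m$. A vector $g\in\{\pm1\}^n$ is drawn uniformly subject to $\1^Tg=0$, and the communities are $V_\pm=\{v:g_v=\pm1\}$. Given $g$, each pair of vertices is independently an edge of the graph $G$, with probability $p$ if the two labels agree and $q$ otherwise. A \emph{bisection} is a balanced sign vector considered up to a global sign. An estimator $\hat g=\hat g(G)$ achieves \emph{exact recovery} if $\hat g=\pm g$ with high probability (w.h.p.), that is, with probability tending to $1$. Throughout, $\alpha,\beta\ge0$ are constants, $n$ is large, and
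\[
p=\frac{\alpha\log n}{n},\qquad q=\frac{\beta\log n}{n},\qquad f=\frac{\alpha+\beta}{2}-\sqrt{\alpha\beta}.
\]

Abbe, Bandeira and Hall \cite{ABH} showed that, for $\alpha>\beta$, exact recovery is impossible if $f<1$, and is possible, also efficiently, if $f>1$. Mossel, Neeman and Sly \cite{MNS} independently obtained a more general result. This paper gives a simpler proof of all three assertions. What is new is the argument and not the statements.

\section{Related works}

The table lists the principal proofs and the tools on which they rely.

\begin{center}
\small
\begin{tabular}{|l|l|p{7.3cm}|}
\hline
Converse & \cite{ABH} Abbe, Bandeira, Hall & test set of $n/\log^3n$ vertices, control of its internal degrees, shifted tail of a difference of binomials\\
\cline{2-3}
 & \cite{MNS} Mossel, Neeman, Sly & second moment, with covariances bounded through perturbation estimates for binomial tails\\
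\cline{2-3}
 & \cite{Abbe} Abbe & genie-aided test and second moment\\
\hline\hline
Maximum & \cite{ABH} Abbe, Bandeira, Hall & union bound, termwise binomial estimates\\
\cline{2-3}
likelihood & \cite{JL} Jog, Loh & union bound, R\'enyi divergence of order $1/2$\\
\hline\hline
Efficient & \cite{ABH} Abbe, Bandeira, Hall & partial recovery \cite{Mas}, edge splitting, local moves\\
\cline{2-3}
recovery & \cite{MNS} Mossel, Neeman, Sly & spectral start, replica step, local moves\\
\cline{2-3}
 & \cite{HWX} Hajek, Wu, Xu & semidefinite program, Seginer's theorem \cite{Seg}, Talagrand's inequality\\
\cline{2-3}
 & \cite{Ban} Bandeira & semidefinite program, the norm bound of \cite{BvH}\\
\cline{2-3}
 & \cite{AFWZ} Abbe, Fan, Wang, Zhong & entrywise perturbation of eigenvectors\\
\hline
\end{tabular}
\end{center}

The analysis of maximum likelihood (ML) in \cite{JL} is already short. The remaining effort lies in two places. The converses must show that failures at different vertices are nearly independent, and the efficient algorithms rest on a substantial spectral theorem. We remove the first step and replace the second by an elementary count.

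\section{Information theoretic perspective and main results}

Three observations drive the proof.

\begin{itemize}
\item \emph{Ties are enough.} The converses above look for vertices whose neighbours favour the wrong community. We look for vertices with exactly $k$ neighbours in each community, for one well-chosen $k$. The probability of this event is a single explicit product. Exchanging two such vertices that are not adjacent leaves the likelihood unchanged, whatever $p$ and $q$ are, so the case $\beta=0$ needs no separate argument.

\item \emph{An edge has only two endpoints.} By Cauchy--Schwarz, events attached to $m$ vertices therefore obey the exponential bounds of $m/2$ independent events. This costs only a factor $2$ in the expected number of ties, which is a power of $n$. No correlation has to be estimated.

\item \emph{A crude spectral bound is enough.} Above the threshold, every vertex prefers its own community by a margin of order $\log n$. The semidefinite program (SDP) then succeeds as soon as the centred adjacency matrix has norm $o(\log n)$. The true order is $\sqrt{\log n}$, but the bound $O(\log^{3/4}n)$ is much easier.
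\end{itemize}

Theorem~\ref{thm:lower} shows that for $f<1$ every estimator succeeds with probability tending to $0$. Theorem~\ref{thm:upper} shows that for $f>1$ ML succeeds w.h.p. Together they give the threshold, and contain Theorems~1 and~2 of \cite{ABH}. Theorem~\ref{thm:sdp} shows that the SDP of \cite{ABH} succeeds whenever $\alpha>\beta$ and $f>1$. This gives efficient recovery down to the threshold, so we do not need, and do not analyse, the two-round algorithm of \cite{ABH}. The three proofs are independent of one another.

We write $P_x$ for the law of $G$ when the planted bisection is $x$. If $G$ has $a$ edges inside the parts of $x$ and $c$ edges across, then, with $0^0=1$,
\begin{equation}\label{eq:lik}
P_x(G)=p^{a}(1-p)^{m(m-1)-a}\,q^{c}(1-q)^{m^2-c}.
\end{equation}
For a given graph $a+c$ is fixed, so the likelihood depends on $x$ only through the \emph{cut size} $c$.

\section{Additional related literature}

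Several ingredients are borrowed. Exchanging one vertex from each community is the basic move of the converse in \cite{ABH}, and our value of $k$ is the one that gives the dominant term in the tail estimate there. Counting hypotheses of equal likelihood is a familiar device for converses; see \cite{WH} for a recent use in planted matching. Lemma~\ref{lem:cs} is a special case of Finner's inequality \cite{Fin}, and its use for concentration appears in \cite{GLSS,PRW}. We have not seen it applied to exact recovery.

Section~\ref{sec:upper} uses the Bhattacharyya bound of coding theory, as in \cite{JL,ZZ}, and we only streamline the final summation. The dual certificate in Section~\ref{sec:sdp} comes from \cite{ABH}. Its reduction to a comparison between margins and a spectral norm is due to \cite{HWX,Ban}, where Theorem~\ref{thm:sdp} was first proved. Bounding a norm by encoding closed walks is the method of F\"uredi and Koml\'os \cite{FK}, and step-by-step accounting for such walks is used in \cite{HKPX}. Bounds sharper than Lemma~\ref{lem:norm} are well known \cite{FO,BvH,HWX}, but we have not seen the two-step count that proves it.

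\section{Information theoretic lower bound}

\begin{theorem}\label{thm:lower}
If $f<1$, then every estimator satisfies $\p(\hat g=\pm g)\le n^{-(1-f)+o(1)}$. In particular, ML fails w.h.p., however it breaks ties.
\end{theorem}

\begin{definition}
Let $k=\lfloor m\sqrt{pq}\rfloor$, so that $k=O(\log n)$. A vertex is \emph{tied} if it has exactly $k$ neighbours in $V_+$ and exactly $k$ neighbours in $V_-$. Let $\rho$ be the probability that a given vertex is tied.
\end{definition}

The first lemma is an application of Stirling's formula, written out in Appendix~\ref{app:tie}.

\begin{lemma}\label{lem:tie}
$\rho\ge n^{-f-o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:cs}
In a random graph with independent edges, let $h_v\ge0$ be a function of the neighbourhood of $v$, for each vertex $v$. Then
\[
\E\prod_v\sqrt{h_v}\le\prod_v\sqrt{\E h_v}.
\]
\end{lemma}

\begin{proof}
Let $\E'$ denote the average over the presence of a single edge $uv$. Only $h_u$ and $h_v$ depend on this edge, and $\E'\sqrt{h_uh_v}\le\sqrt{\E'h_u\,\E'h_v}$ by Cauchy--Schwarz. Replacing $h_u,h_v$ by $\E'h_u,\E'h_v$ thus preserves the hypothesis and the right side, and does not decrease the left side. Once this has been done for every pair $uv$, all the functions are constant and the two sides are equal.
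\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=m\rho/4$. By Lemma~\ref{lem:tie}, $t\ge n^{1-f-o(1)}$, which is much larger than $k$.

\emph{There are many ties.} Fix $g$, and let $N$ be the number of tied vertices in $V_+$. Apply Lemma~\ref{lem:cs} with $h_v=1/4$ if $v$ is a tied vertex of $V_+$, and $h_v=1$ otherwise. This gives
\[
\p(N<t)\le 2^t\,\E\,2^{-N}\le 2^t\left(1-\tfrac34\rho\right)^{m/2}\le 2^te^{-3t/2}\le e^{-t/2}.
\]
The same holds for $V_-$. So, with probability at least $1-2e^{-t/2}$, each community contains at least $t$ tied vertices.

\emph{Ties can be exchanged.} On this event, fix a tied $u\in V_+$. At least $t-k$ tied vertices $v\in V_-$ are not adjacent to $u$. Exchanging $u$ with such a $v$ moves $2k$ edges into the cut and $2k$ edges out of it, and different choices of $v$ give different bisections. Call a bisection \emph{ambiguous} if at least $t-k$ bisections share its cut size in $G$. We have shown that $g$ is ambiguous with probability at least $1-2e^{-t/2}$.

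By \eqref{eq:lik} and the uniform prior, an ambiguous bisection has posterior probability at most $1/(t-k)$ given $G$. Hence
\[
\p(\hat g=\pm g)\le\p(g\text{ is not ambiguous})+\p(\hat g=\pm g,\ \hat g\text{ is ambiguous})\le2e^{-t/2}+\frac1{t-k}.\qedhere
\]
\end{proof}

\section{Information theoretic upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $f>1$, then with probability $1-O(n^{-(f-1)})$ the planted bisection is the unique bisection of maximum likelihood.
\end{theorem}

\begin{proof}
Fix $g$. Any other bisection has a representative $x$ that differs from $g$ on a set of $s$ vertices, with $2\le s\le n/2$. The product measures $P_x$ and $P_g$ differ only on the $s(n-s)$ pairs with exactly one end in that set, where $p$ and $q$ trade places. Therefore
\[
P_g\{G:P_x(G)\ge P_g(G)\}\le\sum_G\sqrt{P_x(G)P_g(G)}=z^{s(n-s)},
\]
where, by the inequality of arithmetic and geometric means,
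\[
z=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{pq}+1-\frac{p+q}2=1-\frac{f\log n}{n}\le n^{-f/n}.
\]
For $n\ge4$ and $2\le s\le n$ we have $s^{1/s}\ge n^{1/n}$, so $\binom ns\le(en/s)^s\le e^sn^{s(1-s/n)}$. The probability that some other bisection is at least as likely as $g$ is thus at most
\[
\sum_{s=2}^{n/2}e^s\,n^{-(f-1)s(1-s/n)}\le\sum_{s\ge2}\left(e\,n^{-(f-1)/2}\right)^s=O\big(n^{-(f-1)}\big).\qedhere
\]
\end{proof}

This establishes the threshold. It remains to reach it in polynomial time.

\section{Efficient algorithms}\label{sec:sdp}

\subsection{The semidefinite relaxation}

Let $A$ be the adjacency matrix of $G$ and let $B=2A+I-\1\1^T$. The relaxation proposed in \cite{ABH} is
\begin{equation}\label{eq:sdp}
\max\ \tr(BX)\qquad\text{subject to}\quad X\succeq0,\quad X_{vv}=1\ \text{ for all }v.
\end{equation}

\begin{theorem}\label{thm:sdp}
If $\alpha>\beta\ge0$ and $f>1$, then w.h.p.\ $gg^T$ is the unique solution of \eqref{eq:sdp}, and exact recovery is possible in polynomial time.
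\end{theorem}

In this section $g$ is fixed and $\alpha>\beta$. Let $W=A-\E A$, and let $\|W\|$ be its spectral norm.

\begin{definition}
The \emph{margin} of $v$ is $d_v=g_v(Ag)_v$, the number of neighbours of $v$ in its own community minus the number in the other one.
\end{definition}

\begin{lemma}\label{lem:cert}
If $\min_vd_v\ge\|W\|+\frac12$, then every feasible $X$ satisfies
\begin{equation}\label{eq:gap}
\tr(Bgg^T)-\tr(BX)\ge\frac1n\sum_{u,v}(1-g_ug_vX_{uv}).
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\operatorname{diag}(d_v)$ and $S=2D+I-B=2(D-A)+\1\1^T$. Since $Dg=Ag$ and $\1^Tg=0$, we have $Sg=0$. Since $\E A=\frac{p+q}2\1\1^T+\frac{p-q}2gg^T-pI$ and $p+q\le1$, every unit vector $y\perp g$ satisfies
\[
y^TSy=2y^T(D-W)y+(1-p-q)(\1^Ty)^2+2p\ge1.
\]
Hence $S\succeq I-gg^T/n$. The matrix $S+B$ is diagonal, and $X$ and $gg^T$ have the same diagonal. So the left side of \eqref{eq:gap} equals $\tr(SX)$. This is at least $n-g^TXg/n$, which is the right side.
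\end{proof}

The next lemma is a Chernoff bound, written out in Appendix~\ref{app:margin}. The one after it is proved in Section~\ref{sec:walks}.

\begin{lemma}\label{lem:margin}
If $f>1$, there is a constant $\eps>0$ such that $\min_vd_v\ge\eps\log n$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:norm}
With probability at least $1-1/n$, we have $\|W\|\le6\,(np+2\lceil\log n\rceil)^{3/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
The bound in Lemma~\ref{lem:norm} is $O(\log^{3/4}n)$, so by Lemma~\ref{lem:margin} the hypothesis of Lemma~\ref{lem:cert} holds w.h.p. A feasible $X$ has $|X_{uv}|\le1$. Thus all the terms on the right of \eqref{eq:gap} are nonnegative, and they all vanish only for $X=gg^T$. This proves uniqueness. Moreover, if a feasible $X$ has value within $1/(2n)$ of the optimum, then $g_ug_vX_{uv}\ge1/2$ for all $u,v$, and the signs of any row of $X$ give $\pm g$. Standard SDP algorithms find such an $X$ in polynomial time; see \cite{GW}.
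\end{proof}

\subsection{Counting walks two steps at a time}\label{sec:walks}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $\ell=\lceil\log n\rceil$. We show that
\begin{equation}\label{eq:trace}
\E\tr W^{2\ell}\le n\,4^{\ell}\,(np+2\ell)^{3\ell/2}.
\end{equation}
Since $\|W\|^{2\ell}\le\tr W^{2\ell}$, Markov's inequality then bounds the failure probability by $n9^{-\ell}\le1/n$.

Expand the trace as a sum over closed walks of length $2\ell$ in the complete graph. The entries of $W$ above the diagonal are independent and centred, and $\E|W_{uv}|^r\le\E W_{uv}^2\le p$ for $r\ge2$. A walk that uses some edge exactly once contributes $0$. Any other walk has at most $\ell$ distinct edges. Call a step \emph{new} if its edge has not been traversed before in either direction, and \emph{old} otherwise. A walk contributes at most its \emph{weight}, the product of one factor $p$ for each new step. It suffices to bound the total weight of the walks of length $2\ell$ with at most $\ell$ new steps.

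Cut such a walk into blocks, working backwards from its end. If the last remaining step is new, it forms a \emph{single} block. If it is old, it forms a \emph{double} block with the step before it, which exists because the first step of a walk is new. There are $j\le\ell$ single blocks, and hence $j+(2\ell-j)/2\le3\ell/2$ blocks in all.

Fix the starting vertex ($n$ choices) and the sequence of block lengths (at most $4^\ell$ choices). Now build the walk forwards, one block at a time. Given the walk so far, which ends at some vertex $u$, the possibilities for the next block are as follows.
\begin{itemize}
\item A single block has at most $n$ choices, each of weight $p$.
\item A double block $u\to v\to w$ ends with an old step, so the edge $vw$ was first traversed either before the block or by the step $u\to v$. In the first case the block is determined by an earlier edge and its orientation $(v,w)$. This gives at most $2\ell$ choices, each of weight at most $1$. In the second case $w=u$ and the step $u\to v$ is new. This gives at most $n$ choices, each of weight $p$.
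\end{itemize}
So each block multiplies the total weight by at most $np+2\ell$, and \eqref{eq:trace} follows.
\end{proof}

\section{Conclusion and open problems}

Below the threshold, recovery fails because many bisections have exactly the likelihood of the planted one. Above it, every vertex has a margin of order $\log n$, and a rough bound on the noise lets the SDP find the planted bisection. Like \cite{ABH}, we leave aside the boundary case $f=1$, which is settled in \cite{MNS}.

The exchange in Theorem~\ref{thm:lower} needs only two non-adjacent vertices from different communities that agree in their number of neighbours in every community. We therefore expect it to give the converse for the general SBM of \cite{AS} as well, although we have not carried this out. We also do not know whether a count as short as that of Section~\ref{sec:walks} can lower the exponent $3/4$ to its true value $1/2$.

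{\small
\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{J. Mach. Learn. Res.}, 18(177):1--86, 2018.

\bibitem{ABH} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62(1):471--487, 2016. arXiv:1405.3267.

\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48(3):1452--1474, 2020.

\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In \emph{Proc. FOCS}, 670--688, 2015.

\bibitem{Ban} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 18:345--379, 2018. arXiv:1504.03987.

\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44(4):2479--2506, 2016.

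\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 27(2):251--275, 2005.

\bibitem{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20(4):1893--1901, 1992.

\bibitem{FK} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms}, 47(1):99--108, 2015.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42(6):1115--1145, 1995.

\bibitem{HWX} B.~Hajek, Y.~Wu and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 62(5):2788--2797, 2016. arXiv:1412.6156.

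\bibitem{HKPX} J.-T. Hsieh, P.~K. Kothari, A.~Potechin and J.~Xu. Ellipsoid fitting up to a constant. arXiv:2307.05954, 2023.

\bibitem{JL} V.~Jog and P.-L. Loh. Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence. arXiv:1509.06418, 2015.

\bibitem{Mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{Proc. STOC}, 694--703, 2014.

\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.}, 21(21):1--24, 2016. arXiv:1407.1591.

\bibitem{PRW} C.~Pelekis, J.~Ramon and Y.~Wang. H\"older-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

\bibitem{Seg} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 9(2):149--166, 2000.

\bibitem{WH} R.~Wang and J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

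\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 44(5):2252--2280, 2016.

\end{thebibliography}
}

\appendix

\section{Proof of technical lemmas}

\subsection{The probability of a tie}\label{app:tie}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Let $\mu=m\sqrt{pq}$, so that $k=\lfloor\mu\rfloor$. Since $k$, $mp$ and $mq$ are all $O(\log n)$,
\[
\rho=\binom{m-1}{k}\binom mk(pq)^k(1-p)^{m-1-k}(1-q)^{m-k}=(1+o(1))\Big(\frac{\mu^k}{k!}\Big)^2e^{-m(p+q)}.
\]
Stirling's formula gives $\mu^k/k!\ge k^k/k!\ge e^{\mu}n^{-o(1)}$, and this is trivially true when $\mu=0$. Finally, $2\mu-m(p+q)=-f\log n$.
\end{proof}

\subsection{The smallest margin}\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For $0<\lambda<1$, let $\varphi(\lambda)=\frac\alpha2(1-\lambda)+\frac\beta2(1-1/\lambda)$. The inequality $1+y\le e^y$ gives
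\[
\E\lambda^{d_v}=(1-p+p\lambda)^{m-1}(1-q+q/\lambda)^m\le e^p\,n^{-\varphi(\lambda)}.
\]
As $\lambda$ decreases to $\sqrt{\beta/\alpha}\in[0,1)$, the value $\varphi(\lambda)$ tends to $f>1$. So we can fix $\lambda$ with $\varphi(\lambda)>1$. By Markov's inequality and a union bound,
\[
\p\Big(\min_vd_v<\eps\log n\Big)\le e^p\,n^{1+\eps\log(1/\lambda)-\varphi(\lambda)},
\]
which tends to $0$ when $\eps$ is small enough.
\end{proof}

\end{document}
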